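\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\title{Shortest Cycles of a Single Moving Agent\\in Planar Hegselmann--Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Hegselmann--Krause dynamics in which one agent moves and all others are stationary. In dimensions $d\ge3$, four stationary agents are known to support cycles of every period under every non-Euclidean $\ell_q$ norm. We determine how much of this survives in the plane. If a planar norm is at Banach--Mazur distance $1+\eps>1$ from the Euclidean norm, then the least period $P$, over all finite configurations of stationary agents, satisfies
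\[
c\log(1/\eps)\le P\le C/\eps
\]
with absolute constants $c,C>0$. Both bounds are optimal up to the constants: the first is attained by regular polygons, and the second by a family of smooth norms. We also prove that a non-convergent trajectory requires at least $c\eps^{-1/7}$ stationary agents. In particular, for a single moving agent in the $\ell_q$ plane, the period and the population of a cycle must both grow at least polynomially in $1/|q-2|$ as $q\to2$.
\end{abstract}

\section{Introduction}

In the Hegselmann--Krause (HK) model~\cite{HK}, every agent repeatedly replaces its opinion by the mean of the opinions within its confidence radius. The simplest heterogeneous version has one open-minded agent and $n$ stubborn agents, or \emph{anchors}, with fixed and not necessarily distinct opinions $x_1,\ldots,x_n\in\R^d$. Fix a norm $\|\cdot\|$ with closed unit ball $B$, and scale the radius of the moving agent to $1$. Its opinion then obeys
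\begin{equation}\label{eq:hk}
z(t+1)=\frac{z(t)+\sum_{i\in S(z(t))}x_i}{1+\#S(z(t))},\qquad S(z)=\{i:\|x_i-z\|\le1\}.
\end{equation}
A \emph{cycle} is a nonconstant periodic trajectory, and its \emph{period} is always the minimal one.

For the Euclidean norm, all trajectories of~\eqref{eq:hk} converge. This is a special case of a theorem of Chazelle and Wang~\cite{CW}. Apart from the weight that the agent gives to itself, \eqref{eq:hk} is also the mean shift algorithm with a flat kernel, whose convergence in the Euclidean case is well understood~\cite{Cheng,CM,HFS}. For other distances, termination of mean shift is known when the mean is replaced by a minimizer of the total distance~\cite{RB}.

Non-convergence in the heterogeneous HK model was discovered only recently. Etesami and Touri found scalar cycles of period ten with six agents~\cite{ET1} and of period three with ten agents~\cite{ET2}; several agents move in both examples. Proskurnikov and Zabarianska~\cite{PZ} showed that non-Euclidean geometry allows even a single agent to oscillate. For all $d\ge3$, $q\in[1,\infty]\setminus\{2\}$ and $m\ge2$, they constructed a cycle of~\eqref{eq:hk} of period $m$ under the $\ell_q$ norm, with four anchors. Thus an arbitrarily small change of the Euclidean norm creates cycles of period two among five agents. They also proved that their escape criterion fails in every normed plane~\cite[Section~6.1]{PZ}. That result concerns one switching pattern with four anchors, and it leaves room for other patterns and larger populations.

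We treat all patterns and all populations in the plane, for one moving agent. Given a norm on $\R^2$, let $\eps\ge0$ be the least number such that $E\subseteq B\subseteq(1+\eps)E$ for some ellipse $E$ centered at the origin. Then $1+\eps$ is the Banach--Mazur distance to the Euclidean plane, and $1+\eps\le\sqrt2$ by John's theorem~\cite{John}. We call the norm non-Euclidean if $\eps>0$. Define
\begin{align*}
P&=\text{the least period of a cycle of~\eqref{eq:hk}, over all $n$ and all anchors},\\
N&=\text{the least $n$ for which some trajectory of~\eqref{eq:hk} fails to converge}.
\end{align*}
Our main result, Theorem~\ref{thm:main}, states that $c\log(1/\eps)\le P\le C/\eps$ for every non-Euclidean planar norm, and that neither order of magnitude can be improved. Hence cycles exist in every non-Euclidean plane, but no population, however large, produces a short cycle when the norm is close to Euclidean. Moreover, two norms at comparable distances from the Euclidean one can have shortest periods that are exponentially far apart. Theorem~\ref{thm:pop} shows that $N\ge c\eps^{-1/7}$. So, for one moving agent and a fixed number of anchors, Euclidean convergence is stable under perturbation of the norm in the plane, whereas by~\cite{PZ} it is unstable in every higher dimension.

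Section~\ref{sec:example} gives a planar cycle with six agents. Section~\ref{sec:criterion} provides a criterion for a prescribed sequence of points to be a cycle. Section~\ref{sec:upper} states the main theorem and derives its upper bounds from the criterion. Section~\ref{sec:lower} proves the lower bounds, with the proof of the key estimate placed in the Appendix. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and the conclusion.

From now on $d=2$, and $|\cdot|$ is the Euclidean norm or the associated operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{An Example of a Planar Periodic Trajectory}\label{sec:example}

The moving agent of~\cite{PZ} travels back and forth along a segment. In the plane this is impossible (see Section~\ref{sec:discussion}), but the agent can travel around a loop.

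\begin{example}[A cycle with five anchors]\label{ex:six}
Take the $\ell_\infty$ norm, give the moving agent the radius $68.5$, and place anchors at
\[
x_1=(60,36),\quad x_2=(-36,60),\quad x_3=(-60,-36),\quad x_4=(36,-60),\quad x_5=(0,0).
\]
The system is invariant under the quarter turn $J(a,b)=(-b,a)$. At a point $z=(a,b)\in[-32,32]^2$, the anchor $x_5$ is trusted, while $x_1,x_2,x_3,x_4$ are trusted exactly when $a\ge-8.5$, $b\ge-8.5$, $a\le8.5$, $b\le8.5$, respectively. The next opinion is $(z+(24,96))/4$ if $S(z)=\{1,2,5\}$, and $(z+(-36,60))/5$ if $S(z)=\{1,2,3,5\}$. Starting in $U=[15,15.5]\times[8.6,9]$, we obtain
\[
\begin{array}{c|c|c}
t&\text{a box containing }z(t)&S(z(t))\\\hline
0&[15,15.5]\times[8.6,9]&\{1,2,5\}\\
1&[9.7,9.9]\times[26.1,26.3]&\{1,2,5\}\\
2&[8.42,8.48]\times[30.5,30.6]&\{1,2,3,5\}\\
3&[-5.6,-5.5]\times[18.1,18.2]&\{1,2,3,5\}\\
4&[-8.4,-8.3]\times[15.6,15.7]&\{1,2,3,5\}\\
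5&[-8.9,-8.8]\times[15.1,15.2]&\{2,3,5\}
\end{array}
\]
The last box lies in $JU$, so $z(0)\mapsto J^{-1}z(5)$ is a contraction of $U$ into itself. Its fixed point gives a trajectory with $z(t+5)=Jz(t)$. The sequence of trusted sets shows that the period is $20$.
\end{example}

The anchors stay in place if they are ordinary HK agents of radius $1$. The example is therefore a noncollinear planar cycle with only two distinct positive radii. The existence of such a cycle is one of the questions in~\cite[Section~6.3, item~4]{PZ}.

\section{A General Realization Criterion}\label{sec:criterion}

For general norms we prescribe the cycle and obtain the anchors by convex separation. Let $z_t$, $t\in\mathbb Z/m\mathbb Z$, be $m\ge2$ distinct points. Call $x\in\R^2$ \emph{admissible} if $\|x-z_t\|\ne1$ for all $t$, and put $T(x)=\{t:\|x-z_t\|<1\}$. An \emph{obstruction} is a family of vectors $f_t\in\R^2$, not all zero, such that
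\begin{equation}\label{eq:obs}
\sum_{t\in T(x)}\ip{f_t}{x-z_{t+1}}\le0\qquad\text{for every admissible }x.
\end{equation}

\begin{proposition}[Realization criterion]\label{prop:criterion}
If there is no obstruction, then $(z_t)$ is a cycle of~\eqref{eq:hk} for some finite family of admissible anchors.
\end{proposition}
\begin{proof}
For admissible $x$, let $a(x)\in(\R^2)^m$ have the components $x-z_{t+1}$ for $t\in T(x)$ and $0$ for $t\notin T(x)$. Let $\Sigma$ be the set of all finite sums of such vectors, with repetitions allowed. Equation~\eqref{eq:hk} holds along $(z_t)$ exactly when $\sum_ia(x_i)=(z_{t+1}-z_t)_t$. It suffices to prove that $\Sigma=\R^{2m}$.

A convex cone other than $\R^{2m}$ lies in a closed half-space bounded by a hyperplane through $0$. As there is no obstruction, the vectors $a(x)$ generate the whole space as a convex cone, and then finitely many of them already do so. Rounding coefficients down to integers, we find $R$ such that every point of $\R^{2m}$ is within distance $R$ of $\Sigma$.

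The indicator functions of the distinct translates $z_t+B$ are linearly independent in $L^1$, as one sees by taking Fourier transforms. Hence there are admissible points $x_1,\ldots,x_m$ such that the indicator vectors of the sets $T(x_j)$ form a basis of $\R^m$. Near this $m$-tuple, the map $(x_1,\ldots,x_m)\mapsto\sum_ja(x_j)$ is affine and invertible. So $\Sigma$ contains a ball. Being closed under addition, it contains a ball of radius greater than $R$, say with center $w$. Given $b\in\R^{2m}$, choose $s\in\Sigma$ within distance $R$ of $b-w$. Then $b-s\in\Sigma$, and so $b\in\Sigma$.
\end{proof}

As in~\cite[Section~3]{PZ}, one may give the anchors a common positive radius smaller than all nonzero distances among the points $x_i$ and $z_t$. Every cycle obtained from the criterion is thus an orbit of the usual heterogeneous HK model, with two distinct positive radii and strict confidence inequalities.

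\section{Cycles in Every Non-Euclidean Plane}\label{sec:upper}

\begin{theorem}[The shortest period]\label{thm:main}
For the model~\eqref{eq:hk} with any non-Euclidean norm on $\R^2$,
\begin{equation}\label{eq:main}
c\log(1/\eps)\le P\le C/\eps,
\end{equation}
and every integer $m\ge C/\eps$ is the period of a cycle for suitable anchors. Both bounds in~\eqref{eq:main} are attained up to constants:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $B$ is a regular $2k$-gon, $k\ge2$, then $P\asymp\log k\asymp\log(1/\eps)$;
\item if $\|v\|^2=(1-s)\|v\|_2^2+s\|v\|_4^2$ with $0<s\le1$, then $P\asymp1/s\asymp1/\eps$.
\end{enumerate}
\end{theorem}

This section contains the two constructions. The proof of the theorem is completed in Section~\ref{sec:lower}.

\subsection{Arbitrary norms}

We place the cycle on a very small circle. An obstruction then produces an operator that is dissipative in the sense of Lumer and Phillips~\cite{LP} and almost traceless. Such an operator exists only if $B$ is almost an ellipse.

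\begin{proposition}\label{prop:upper}
For every non-Euclidean planar norm and every integer $m\ge C/\eps$, the model~\eqref{eq:hk} has a cycle of period $m$ for suitable anchors.
\end{proposition}
\begin{proof}
Choose coordinates in which $|v|/\sqrt2\le\|v\|\le|v|$. Let $R$ be the rotation through $\theta=2\pi/m$; we may assume $\theta\le1/20$. Call $u\in\partial B$ \emph{smooth} if the norm is differentiable at $u$, and write $\nu(u)$ for its gradient there. Fix two linearly independent smooth points $u_1,u_2$. Choose a unit vector $\zeta_0$ such that, with $\zeta_t=R^t\zeta_0$, the $m$ numbers $\ip{\nu(u_j)}{\zeta_t}$ are distinct for each $j=1,2$. This excludes only finitely many $\zeta_0$.

Suppose that the sequence $z_t=\rho\zeta_t$ has an obstruction for every $\rho>0$. Normalize these obstructions, and let $f\ne0$ be their limit along a sequence $\rho\to0$. Applying~\eqref{eq:obs} to arbitrary fixed points $x$ with $\|x\|<1$, and then to $x=0$ after division by $\rho$, we get
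\begin{equation}\label{eq:interior}
\sum\nolimits_tf_t=0,\qquad\sum\nolimits_t\ip{f_t}{\zeta_{t+1}}\ge0.
\end{equation}
Next take $x=(1+\rho s)u$, where $u$ is smooth and $s\in\R$. Then $\|x-z_t\|=1+\rho(s-\ip{\nu(u)}{\zeta_t})+o(\rho)$. Hence, for all but finitely many $s$,
\[
G_u(s):=\sum_{t:\,\ip{\nu(u)}{\zeta_t}>s}\ip{f_t}{u}\le0.
\]
By~\eqref{eq:interior}, the step function $G_u$ has bounded support. With $A=\sum_t\zeta_tf_t^{\top}$, integration gives
\begin{equation}\label{eq:dissipative}
\ip{\nu(u)}{Au}=\int_\R G_u(s)\,ds\le0\qquad\text{for every smooth }u.
\end{equation}
If $A=0$, then $G_{u_1}$ and $G_{u_2}$ vanish almost everywhere. Their jumps are the numbers $-\ip{f_t}{u_j}$, so $f=0$, which is false. We may therefore scale $f$ so that $|A|=1$.

Every subgradient of the norm at a point of $\partial B$ is a convex combination of limits of gradients at nearby smooth points. So~\eqref{eq:dissipative} implies that $\tau\mapsto\|e^{\tau A}v\|$ is nonincreasing for every $v$. In particular, $a:=-\frac12\tr A\ge0$. The second relation in~\eqref{eq:interior} says that $\tr(RA)\ge0$, and $|R-I|\le\theta$, so $a\le\theta$. The traceless matrix $A_0=A+aI$ thus satisfies
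\begin{equation}\label{eq:flow}
|A_0|\ge\tfrac{19}{20},\qquad\|e^{\tau A_0}v\|\le e^{\theta\tau}\|v\|\quad(\tau\ge0).
\end{equation}

We claim that $\det A_0>1/400$. Since $A_0^2=-(\det A_0)I$, the matrix $X=e^{20A_0}$ equals $\frac12(\tr X)I+bA_0$ for a scalar $b$. If $\det A_0=\omega^2>0$, then $b=\sin(20\omega)/\omega$; if $\det A_0\le0$, then $b\ge20$. So $\det A_0\le1/400$ would give $b\ge20\sin1>16$. On the other hand, $|b||A_0|\le2|X|\le2\sqrt2\,e<8$ by~\eqref{eq:flow}. This proves the claim.

It follows that the orbit of a nonzero vector under $e^{\tau A_0}$ is an ellipse centered at $0$, traversed in time less than $40\pi$. By~\eqref{eq:flow}, the norm varies along this ellipse by a factor of at most $e^{40\pi\theta}$. Hence $1+\eps\le e^{40\pi\theta}$, which is false for $m\ge C/\eps$ when $C$ is large enough. So for some $\rho$ there is no obstruction, and Proposition~\ref{prop:criterion} applies.
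\end{proof}

\subsection{Regular polygons}

Much shorter cycles exist for polygons. The midpoints of parallel chords of an ellipse are collinear, and this classical property characterizes ellipses (Bertrand and Brunn). For a regular $2k$-gon it fails strongly at the scale $1/k$. We let the steps of the agent shrink geometrically to that scale, use the failure repeatedly, and then let the steps grow again.

\begin{proposition}\label{prop:polygon}
If $B$ is a regular $2k$-gon, $k\ge2$, then $P\le C\log k$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:upper}, we may assume that $k$ is large. Let $r$ be the least integer for which $h=\frac1{10}(\frac45)^r$ satisfies $15h\le1/k$. Then $r\le C\log k$.

\emph{The position of the polygon.} Inscribe $B$ in the unit circle; its sides are longer than $15h$. Make the top side horizontal, and then rotate $B$ slightly clockwise, so that the left endpoint $v$ of this side becomes the unique highest point. Put $e_1=(1,0)$. For $0<l\le1$, the upper half of $B$ has a horizontal chord of length $l$. Write its midpoint as
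\[
p(l)=\mu(l)e_1+\tau(l)v,\qquad0<\tau(l)<1.
\]
Then $\mu(l)\to0$ and $\tau(l)\to1$ as $l\to0$. As the angle of rotation tends to zero, the left endpoint of the chord of length $15h$ approaches $v$, so $\mu(15h)\to7.5h$. Fix an angle for which
\begin{equation}\label{eq:offset}
\mu(15h)\ge7h.
\end{equation}

\emph{The cycle.} Take a closed convex curve made of two horizontal segments, of equal length between $20$ and $21$, and two semicircles of radius $R_0$. Here $R_0\ge5$ is an absolute constant fixed below. The lower segment is centered at the origin. We place the points $z_t$ on this curve counterclockwise. In a zone centered at the origin, the successive steps have lengths
\[
\tfrac1{10}(\tfrac45),\ \ldots,\ \tfrac1{10}(\tfrac45)^{r-1},\ \underbrace{h,\ \ldots,\ h}_{L\text{ times}},\ \tfrac1{10}(\tfrac45)^{r-1},\ \ldots,\ \tfrac1{10}(\tfrac45),
\]
where $L=\lceil C_1\log k\rceil$ and the absolute constant $C_1$ is chosen last. For large $k$ we have $Lh\le1$, so the zone lies within distance $1$ of the origin. All remaining steps have arc length $1/10$; we adjust the length of the segments to make this possible. The number $m$ of points satisfies $m-L\le C_2\log k$, with $C_2$ independent of $C_1$.

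Suppose that $f$ is an obstruction. Call $t$ \emph{good} if the $15$ steps starting at $z_t$ are among the $L$ steps of length $h$. We shall prove that
\begin{align}
|f_t|&\le200\max\{|f_{t+1}|,|f_{t+2}|\}&&\text{for all }t,\label{eq:harnack}\\
|f_t|&\le\tfrac12\max\{|f_{t+13}|,|f_{t+14}|\}&&\text{for good }t.\label{eq:gain}
\end{align}

\emph{Points with $|z_t|>5$.} First consider the Euclidean norm and the points $(j/10,0)$, $j\in\mathbb Z$. There are two positions of an anchor that is trusted on the horizontal axis exactly along $[-\frac1{20},\frac1{20}]$, and two positions for the interval $[-\frac1{40},\frac{11}{40}]$. These four positions are admissible, their sets $T(x)$ are $\{0\}$ or $\{0,1,2\}$, and their convex hull contains the disc of radius $\frac1{40}$ around $(\frac1{10},0)$.

Move this picture rigidly so that the axis is tangent to our curve at $z_t$. All steps within distance $3$ of $z_t$ have arc length $1/10$. By continuity, if $R_0$ and $k$ exceed suitable absolute constants, the four positions remain admissible, have $T(x)=\{t\}$ or $\{t,t+1,t+2\}$, and surround the disc of radius $\frac1{50}$ around $z_{t+1}$. One of them satisfies $\ip{f_t}{x-z_{t+1}}\ge|f_t|/50$. Since $|x-z_{j+1}|\le2$ for $j\in T(x)$, inequality~\eqref{eq:obs} yields~\eqref{eq:harnack}.

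\emph{Points with $|z_t|\le5$.} On the lower segment, write
\[
z_j=\xi_je_1,\qquad h_j=\xi_{j+1}-\xi_j,\qquad a_j=\ip{f_j}{e_1},\qquad b_j=\ip{f_j}{v}.
\]
Let $I\subset[-6,6]$ be an interval of length $l\le1$ with midpoint $o$, whose endpoints are not among the $\xi_j$. The two points $x=oe_1\pm p(l)$ are admissible and have $T(x)=\{j:\xi_j\in I\}$. Hence
\begin{equation}\label{eq:line}
\sum_{j:\,\xi_j\in I}\Bigl[(o-\xi_{j+1})a_j\pm\bigl(\mu(l)a_j+\tau(l)b_j\bigr)\Bigr]\le0
\end{equation}
for both choices of sign. We use three kinds of intervals.

First let $I$ shrink to $\xi_t$. This gives $|b_t|\le h_ta_t$, and in particular $a_t\ge0$. The unit vectors $e_1,v$ are almost orthogonal and $h_t\le1/10$, so $|f_t|\le2a_t$.

Next take $I=[\xi_t,\xi_{t+3}]-\iota$, add the two inequalities~\eqref{eq:line}, and let $\iota\downarrow0$. Here $l\ge(1+\frac45+\frac{16}{25})h_t$, so the coefficient $o-\xi_{t+1}=l/2-h_t$ of $a_t$ is at least $l/12$. The coefficients of $a_{t+1}$ and $a_{t+2}$ are at most $l/2$ in absolute value. Thus $a_t\le6(|a_{t+1}|+|a_{t+2}|)$, which completes the proof of~\eqref{eq:harnack}.

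Finally, for good $t$, take $l=15h$, $o=\xi_t+7h$ and the plus sign. By~\eqref{eq:offset} and the bounds $|b_j|\le ha_j$,
\[
\sum\nolimits_{i=0}^{14}(12-i)\,a_{t+i}\le0.
\]
All these $a_{t+i}$ are nonnegative, so $12a_t\le a_{t+13}+2a_{t+14}$. This gives~\eqref{eq:gain}.

\emph{Going around the cycle.} Start at an index with $f_t\ne0$. From a good index, jump to the index attaining the maximum in~\eqref{eq:gain}; from any other index, use~\eqref{eq:harnack}. There are $L-14$ consecutive good indices, so a full lap visits at least $L/14-2$ of them. It visits at most $m-L+14$ other indices. Each lap therefore multiplies $|f_t|$ by at least
\[
2^{L/14-2}\cdot200^{-(C_2\log k+14)},
\]
which exceeds $2$ if $C_1$ is large. This is impossible for a finite family $(f_t)$. Hence there is no obstruction, and Proposition~\ref{prop:criterion} gives a cycle of period $m\le C\log k$.
\end{proof}

\section{Lower Bounds on the Period and the Population}\label{sec:lower}

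\subsection{An estimate for approximate cycles}

We split the deviation from the Euclidean norm into a smooth part and a rough part, which affect the period very differently.

\begin{definition}\label{def:round}
Let $\delta,\gamma\ge0$ and $D=\{v:|v|\le6\}$. A planar norm is \emph{$(\delta,\gamma)$-round} if, in suitable linear coordinates, $\frac12|v|\le\|v\|\le2|v|$ and $B=\{v\in D:Q(v)\le0\}$ for a function
\[
Q(v)=\tfrac12(|v|^2-1)+\psi(v)+\chi(v),
\]
where $\psi$ is even and has a $\delta$-Lipschitz gradient on $D$, and $\chi$ is $\gamma$-Lipschitz on $D$.
\end{definition}

\begin{lemma}[Round norms]\label{lem:round}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every planar norm is $(0,C\sqrt\eps)$-round.
\item The norm in Theorem~\ref{thm:main}(b) is $(Cs,0)$-round.
\item If $1\le q\le3$, $\beta=|q-2|>0$ and $1\le\Lambda\le1/\beta$, then the $\ell_q$ norm is $(C\beta\Lambda,Ce^{-\Lambda})$-round.
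\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose coordinates with $|v|/(1+\eps)\le\|v\|\le|v|$, and take $Q=\frac12(\|v\|^2-1)$ and $\psi=0$. Wherever $w=\nabla Q(v)$ exists, it satisfies $\ip wv=\|v\|^2$ and $|w|\le\|v\|$. Hence $|\nabla\chi(v)|^2=|w-v|^2\le|v|^2-\|v\|^2\le2\eps|v|^2$.

(b) Take $\chi=0$ and $\psi=\frac s2(\|v\|_4^2-|v|^2)$. The function $\|v\|_4^2$ is homogeneous of degree two and smooth away from $0$, so its gradient is Lipschitz.

(c) Take $Q=(\|v\|_q^q-1)/q$. Its partial derivatives are $j(v_1)$ and $j(v_2)$, where $j(t)=\operatorname{sgn}(t)|t|^{q-1}$. Let $\sigma=e^{-\Lambda}$, and put $j_0(t)=j(t)$ for $|t|\ge\sigma$ and $j_0(t)=\sigma^{q-2}t$ for $|t|\le\sigma$. Since $\beta\Lambda\le1$, we have $|j_0'-1|\le C\beta\Lambda$ and $|j-j_0|\le C\sigma$ almost everywhere on $[-6,6]$. It remains to set $\psi(v)=\sum_{i=1}^2\int_0^{v_i}(j_0(t)-t)\,dt$.
\end{proof}

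We also relax the notion of a cycle, so that parts of a trajectory can be cut out. When $S(y)\ne\emptyset$, let $g(y)$ be the mean of the anchors $x_i$, $i\in S(y)$. The successor $y^+$ of $y$ in~\eqref{eq:hk} lies on the segment $[y,g(y)]$, and $|y^+-g(y)|\le\frac12|y-g(y)|$. A \emph{pseudo-cycle} of length $M$ is a cyclic sequence $y_1,\ldots,y_M$ with
\begin{equation}\label{eq:pseudo}
S(y_j)\ne\emptyset,\qquad g(y_j)\ne y_j,\qquad|y_{j+1}-g(y_j)|\le\tfrac23|y_j-g(y_j)|\qquad\text{for all }j.
\end{equation}
Distances are measured in the coordinates of Definition~\ref{def:round}. Necessarily $M\ge2$, and every cycle is a pseudo-cycle.

\begin{proposition}[Key estimate]\label{prop:key}
Let the norm be $(\delta,\gamma)$-round, and let $y_1,\ldots,y_M$ be a pseudo-cycle of distinct points with $\delta M\le c$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\kappa$ is the ratio of the smallest to the largest distance between these points, then $\gamma\ge c\kappa^2/M^2$.
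\item If the sets $S(y_j)$ are distinct, then $\gamma\ge c\,n^{-3/2}/M$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Part (a) does not involve the number of anchors. Planarity enters through the next lemma, a form of a standard fact on translates of a planar convex body (see~\cite{MSW} for background). It is close in spirit to the dimension obstruction of~\cite{PZ}.

\begin{lemma}[Common chord]\label{lem:chord}
For any planar norm and any $v$ with $0<\|v\|<2$, there is a point $p$, not parallel to $v$, with $\|p\pm v/2\|=1$. Let $\lambda$ be the unit vector orthogonal to $p$ with $\ip\lambda v>0$. Then
\[
\|u-v/2\|\le1<\|u+v/2\|\quad\Longrightarrow\quad\ip\lambda u\ge0.
\]
\end{lemma}
\begin{proof}
On $\partial B$, the function $w\mapsto\|w+v\|$ takes the values $1+\|v\|>1$ and $|1-\|v\||<1$. It thus equals $1$ at some $w$, and we put $p=w+v/2$. If $p$ were parallel to $v$, we would get $p=0$ and $\|v\|=2$.

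Write $u=ap+bv$, and suppose that $b<0$ and $u-v/2\in B$. The parallelogram with vertices $\pm p\pm v/2$ lies in $B$. If $|a|>1$, the ray from $u-v/2$ through the vertex $\operatorname{sgn}(a)p-v/2$ goes on to enter the interior of the parallelogram. That vertex would then be interior to $B$, which it is not. So $|a|\le1$, and $ap+v/2\in B$. The point $u+v/2$ lies between $u-v/2$ and $ap+v/2$, and hence belongs to $B$.
\end{proof}

\subsection{Absence of short cycles}

The distances within a cycle may have arbitrarily large ratios. A standard pigeonhole argument over scales removes this difficulty.

\begin{lemma}\label{lem:scales}
If there is a cycle of period $m$, then there is a pseudo-cycle of at most $m$ distinct points with $\kappa\ge8^{-m}$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of points of the cycle and $L$ its diameter. Let $\Pi(r)$ be the largest size of a subset of $Z$ whose pairwise distances exceed $r$. If $a,b\in Z$ and $r<|a-b|\le6r$, then $\Pi(r)>\Pi(8r)$. Indeed, a set with pairwise distances greater than $8r$ has at most one point within distance $r$ of $\{a,b\}$, and we may delete this point and add $a$ and $b$. Since $\Pi(L)=1$ and $\Pi\le m$, there is an $r\in\{L/8,\ldots,L/8^m\}$ such that no distance in $Z$ lies in $(r,6r]$.

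The relation $|a-b|\le r$ is then an equivalence on $Z$ with at least two classes. In each class choose a representative $y$ whose successor $y^+$ is in another class, and map $y$ to the representative $y'$ of that class. As $|y-g(y)|\ge|y-y^+|>6r$,
\[
|y'-g(y)|\le r+\tfrac12|y-g(y)|\le\tfrac23|y-g(y)|.
\]
A periodic orbit of the map $y\mapsto y'$ is the required pseudo-cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a cycle of period $m$ exists. Lemmas~\ref{lem:round}(a) and~\ref{lem:scales} and Proposition~\ref{prop:key}(a) give $\sqrt\eps\ge c\,64^{-m}/m^2$. Since $m\ge2$, this implies $m\ge c\log(1/\eps)$. The upper bound and the assertion about all $m\ge C/\eps$ are Proposition~\ref{prop:upper}.

For the regular $2k$-gon, $\eps\le\sec(\pi/2k)-1\le1/k$. By Proposition~\ref{prop:polygon},
\[
c\log k\le c\log(1/\eps)\le P\le C\log k,
\]
which proves (a).

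For the norm in (b), Lemma~\ref{lem:round}(b) allows $\gamma=0$. The conclusion of Proposition~\ref{prop:key}(a) is then false for every cycle, so its hypothesis $\delta M\le c$ must fail. Hence $P\ge c/s$. Next, the parallelogram law shows that every norm satisfies
\begin{equation}\label{eq:parallelogram}
(1+\eps)^{-2}\le\frac{\|(1,1)\|^2+\|(1,-1)\|^2}{2\|(1,0)\|^2+2\|(0,1)\|^2}\le(1+\eps)^2.
\end{equation}
In our case the middle term is $1-(1-2^{-1/2})s$, so $\eps\ge cs$. Therefore $c/s\le P\le C/\eps\le C/s$.
\end{proof}

\subsection{Convergence for small populations}

\begin{theorem}[Stability of convergence]\label{thm:pop}
Consider the model~\eqref{eq:hk} with $n\ge1$ anchors in a normed plane. If $\eps\le cn^{-7}$, then every trajectory converges. In particular, $N\ge c\eps^{-1/7}$ for every non-Euclidean planar norm.
\end{theorem}

The theorem covers aperiodic trajectories as well, by means of the following lemma.

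\begin{lemma}\label{lem:shortest}
If some trajectory does not converge, then a pseudo-cycle exists. A shortest pseudo-cycle has distinct sets $S(y_j)$, and its length is at most $n^2$.
\end{lemma}
\begin{proof}
A non-convergent trajectory is bounded and never meets a fixed point, so $S(z(t))\ne\emptyset$ and $g(z(t))\ne z(t)$. Its steps do not tend to zero. Otherwise its distance from the finite set of values of $g$ would also tend to zero, and it would converge. So there are $a>0$ and times $s<t$ such that $S(z(s))=S(z(t))$, $|z(t+1)-z(t)|\ge a$ and $|z(s)-z(t)|\le a/3$. With $g=g(z(t))$ we have $|z(t)-g|\ge a$, and
\[
|z(s+1)-g|\le\tfrac12|z(s)-g|\le\tfrac23|z(t)-g|.
\]
Thus $z(s+1),\ldots,z(t)$ is a pseudo-cycle.

Suppose that a pseudo-cycle has $S(y_i)=S(y_j)$ with $i\ne j$, and that $y_i$ is at least as close to the common mean as $y_j$. Then the cyclic segment $y_{i+1},\ldots,y_j$ is a shorter pseudo-cycle. Hence a shortest one has distinct sets.

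To count these sets, enlarge $B$ slightly to a strictly convex body and perturb the anchors to be distinct. This can be done without changing the finitely many sets $S(y_j)$, and with no $y_j$ on a curve $x_i+\partial B$. Any two of these $n$ curves meet in at most two points, so they divide the plane into at most $n^2-n+2$ regions. The points $y_j$ lie in distinct bounded regions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
If a trajectory does not converge, apply Proposition~\ref{prop:key}(b) to a shortest pseudo-cycle. With Lemmas~\ref{lem:round}(a) and~\ref{lem:shortest}, it gives $\sqrt\eps\ge cn^{-7/2}$.
\end{proof}

For the $\ell_q$ norms, both lower bounds improve.

\begin{corollary}[The $\ell_q$ plane]\label{cor:lq}
Let $1\le q\le3$ and $\beta=|q-2|>0$. For the model~\eqref{eq:hk} in the $\ell_q$ plane,
\[
c\beta^{-1/2}\le P\le C\beta^{-1},\qquad N^2\log N\ge c\beta^{-1}.
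\]
Moreover, a cycle of period $m$ with $n$ anchors satisfies $m\log n\ge c\beta^{-1}$.
\end{corollary}
\begin{proof}
By~\eqref{eq:parallelogram}, $\eps\ge2^{|1/q-1/2|}-1\ge c\beta$, which gives the upper bound. Given a cycle of period $m$, use Lemma~\ref{lem:round}(c) with $\Lambda=\beta^{-1/2}$. By Lemma~\ref{lem:scales} and Proposition~\ref{prop:key}(a), either $\beta^{1/2}m\ge c$ or $e^{-\Lambda}\ge c\,64^{-m}/m^2$. In both cases $m\ge c\beta^{-1/2}$.

Now let $M$ be the length of a shortest pseudo-cycle for some $n$ anchors. Then $2\le M\le n^2$. Put $\Lambda=C_1\log n$, where $C_1$ is a large absolute constant. If $\Lambda\le1/\beta$, the value $\gamma=Ce^{-\Lambda}$ in Lemma~\ref{lem:round}(c) violates the conclusion of Proposition~\ref{prop:key}(b), so $\beta\Lambda M\ge c$. If $\Lambda>1/\beta$, this inequality is trivial. Hence $M\log n\ge c/\beta$. The remaining assertions follow from $M\le n^2$ and, for a cycle, $M\le m$.
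\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{The role of the hypotheses}

The lower bounds need both planarity and a single moving agent. In dimension three, the $\ell_q$ norms have $P=2$ and $N\le4$ for all $q\ne2$~\cite{PZ}. With several moving agents of different radii, the scalar cycles of~\cite{ET1,ET2} embed in every normed plane.

Lemma~\ref{lem:chord} also explains why the cycles of~\cite{PZ} have no planar counterpart: in a normed plane, no cycle of~\eqref{eq:hk} lies on a line, whatever the number of anchors. A collinear cycle would contain two neighboring points $y,y'$, each of which moves toward the other and reaches or passes it. Put $v=y'-y$ and $o=(y+y')/2$. The vector $\sum_{i\in S(y')}(x_i-o)-\sum_{i\in S(y)}(x_i-o)$ would then be a negative multiple of $v$. By the lemma, however, its inner product with $\lambda$ is nonnegative.

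\subsection{Open problems}

\begin{enumerate}
\item Corollary~\ref{cor:lq} does not determine the order of $P$ for the $\ell_q$ plane. Is $P\asymp1/|q-2|$ as $q\to2$? By the last assertion of the corollary, a cycle whose period is smaller by a power of $|q-2|$ would need superpolynomially many anchors.
\item We have no reason to believe that the exponent $1/7$ in Theorem~\ref{thm:pop} is optimal, and Proposition~\ref{prop:criterion} gives no explicit bound on the number of anchors. What is the true growth of $N$?
\item Example~\ref{ex:six} uses five anchors, and three never suffice~\cite[Appendix]{PZ}. We do not settle whether four suffice in some normed plane, nor the more general question of~\cite{PZ} about planar cycles with five agents.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

A single HK agent can cycle among stationary agents in every non-Euclidean plane. In contrast to higher dimensions, both the period and the population must tend to infinity as the norm approaches a Euclidean one. At Banach--Mazur distance $1+\eps$, the shortest period lies between the orders $\log(1/\eps)$ and $1/\eps$, and both extremes occur.

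\section{Declaration of AI-Assisted Tools}

This manuscript, including its proofs, was produced by the AI model Claude (Anthropic). The proofs have not been verified by computer.

\begin{thebibliography}{99}
\bibitem{CW} B.~Chazelle and C.~Wang. Inertial Hegselmann--Krause systems. \emph{IEEE Trans. Automat. Control}, 62(8):3905--3913, 2017.
\bibitem{Cheng} Y.~Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 17(8):790--799, 1995.
\bibitem{CM} D.~Comaniciu and P.~Meer. Mean shift: a robust approach toward feature space analysis. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 24(5):603--619, 2002.
\bibitem{ET1} S.~R. Etesami and B.~Touri. Heterogeneous Hegselmann--Krause dynamics need not converge. arXiv:2610.20783.
\bibitem{ET2} S.~R. Etesami and B.~Touri. Existence of three-cycle for heterogeneous Hegselmann--Krause dynamics. arXiv:2612.43217.
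\bibitem{HK} R.~Hegselmann and U.~Krause. Opinion dynamics and bounded confidence: models, analysis, and simulation. \emph{J. Artif. Soc. Soc. Simul.}, 5(3), 2002.
\bibitem{HFS} K.~Huang, X.~Fu, and N.~D. Sidiropoulos. On convergence of Epanechnikov mean shift. arXiv:1711.07441.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.
\bibitem{LP} G.~Lumer and R.~S. Phillips. Dissipative operators in a Banach space. \emph{Pacific J. Math.}, 11:679--698, 1961.
\bibitem{MSW} H.~Martini, K.~J. Swanepoel, and G.~Wei\ss. The geometry of Minkowski spaces -- a survey. Part~I. \emph{Expo. Math.}, 19:97--142, 2001.
\bibitem{PZ} A.~V. Proskurnikov and I.~Zabarianska. Cycles of arbitrary period in multidimensional heterogeneous Hegselmann--Krause dynamics. arXiv:2611.21656.
\bibitem{RB} S.~Razakarivony and A.~Barrau. Generalized mean shift with triangular kernel profile. arXiv:2001.02165.
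\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:key}}

The map $\eta=\nabla\psi$ is odd and $\delta$-Lipschitz, so $|\eta(v)|\le\delta|v|$. Write
\[
S_j=S(y_j),\quad W_j=\#S_j,\quad g_j=g(y_j),\quad\Delta_j=y_{j+1}-y_j,\quad h_j=|\Delta_j|,\quad E_j=\sum_{i\in S_j}\eta(x_i-y_j).
\]
Let $W=\max_jW_j$, and let $\ell_0$ and $\ell$ be the smallest and largest distances between the points, so that $\kappa=\ell_0/\ell$. Squaring the inequality in~\eqref{eq:pseudo} gives
\begin{equation}\label{eq:apollonius}
|g_j-y_j-\tfrac95\Delta_j|\le\tfrac65h_j,\qquad\text{and hence}\qquad\tfrac35h_j\le|g_j-y_j|\le3h_j.
\end{equation}
A \emph{chord} is a vector $y_t-y_s$ with $s\ne t$. Anchor $i$ \emph{cuts} this chord if $i\in S_s\triangle S_t$. An anchor is \emph{switching} if it cuts some chord. If $i$ is switching, then every chord is a sum of at most two chords cut by $i$. Let $K$ be the number of switching anchors, and $K_j$ the number of them in $S_j$.

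\paragraph{Step 1: comparing two points.}
For $s\ne t$, put $v=y_t-y_s$ and
\[
\Xi_{st}=3W_sh_s+3W_th_t+(W_s+W_t)|v|\le8W\ell.
\]
We claim that
\begin{equation}\label{eq:pair}
|E_t-E_s|\le20\,\delta\,\Xi_{st}.
\end{equation}
If $|v|>1/2$, this follows from $|E_j|\le2\delta W_j$. Let $|v|\le1/2$. Take $p$ and $\lambda$ from Lemma~\ref{lem:chord}, and let $o=(y_s+y_t)/2$. Put $u_i=x_i-o$ for $i\in S_t\setminus S_s$ and $u_i=o-x_i$ for $i\in S_s\setminus S_t$. In this step, sums over $i$ run over $S_s\triangle S_t$. Each $u_i$ satisfies $\|u_i-v/2\|\le1<\|u_i+v/2\|$, so
\begin{equation}\label{eq:halfplane}
b_i:=\ip\lambda{u_i}\ge0,\qquad\sum\nolimits_iu_i=W_t(g_t-o)-W_s(g_s-o).
\end{equation}
By~\eqref{eq:apollonius}, it follows that $\sum_ib_i\le|\sum_iu_i|\le\Xi_{st}$.

Write $u_i=a_ip+b_i\lambda$. Both $\|u_i\|$ and $\|p\|$ differ from $1$ by at most $\|v\|/2\le|v|$. Hence $|p|\ge1/4$ and $\bigl||a_i|-1\bigr|\,\|p\|\le2b_i+2|v|$. With suitable signs $\sigma_i=\pm1$, we obtain
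\begin{equation}\label{eq:residual}
u_i=\sigma_ip+r_i,\qquad|r_i|\le5b_i+4|v|,\qquad\sum\nolimits_i|r_i|\le9\,\Xi_{st}.
\end{equation}
Consequently $|\sum_i\sigma_i|\,|p|\le10\,\Xi_{st}$. As $\eta$ is odd,
\[
\Bigl|\sum\nolimits_i\eta(u_i)\Bigr|\le\Bigl|\sum\nolimits_i\sigma_i\Bigr|\,|\eta(p)|+\delta\sum\nolimits_i|r_i|\le19\,\delta\,\Xi_{st}.
\]
Replacing $y_s$ and $y_t$ by $o$ in the arguments of $\eta$ turns $E_t-E_s$ into $\sum_i\eta(u_i)$, with an error of at most $\delta(W_s+W_t)|v|/2$. This proves~\eqref{eq:pair}.

\paragraph{Step 2: the energy inequality.}
We use the function $\Phi(y)=-\sum_{i\in S(y)}Q(x_i-y)$. For the Euclidean norm, it is the usual potential of mean shift~\cite{Cheng,CM}. Since $Q\le0$ on $B$ and $Q>0$ on $D\setminus B$, and since $x_i-y_{j+1}\in D$ for $i\in S_j$,
\[
\Phi(y_{j+1})-\Phi(y_j)\ge\sum_{i\in S_j}\bigl[Q(x_i-y_j)-Q(x_i-y_{j+1})\bigr].
\]
By~\eqref{eq:pseudo} and~\eqref{eq:apollonius}, the quadratic part of $Q$ contributes
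\[
\tfrac12W_j\bigl(|g_j-y_j|^2-|g_j-y_{j+1}|^2\bigr)\ge\tfrac5{18}W_j|g_j-y_j|^2\ge\tfrac1{10}W_jh_j^2
\]
to the right-hand side. The part $\psi$ contributes at least $\ip{E_j}{\Delta_j}-\frac\delta2W_jh_j^2$. Now sum over $j$. The left-hand sides cancel, and so do the $\chi$-terms of every anchor that belongs to all the sets $S_j$. With $\mathcal D=\sum_jW_jh_j^2$, we get
\begin{equation}\label{eq:preenergy}
\bigl(\tfrac1{10}-\tfrac\delta2\bigr)\mathcal D\le\Bigl|\sum\nolimits_j\ip{E_j}{\Delta_j}\Bigr|+\gamma\sum\nolimits_jK_jh_j.
\end{equation}

The numbers $W_j$ may have arbitrarily large ratios, so we apply~\eqref{eq:pair} along their running minima. Shift the indices cyclically so that $W_M=\min_jW_j$. Fix $j<M$. Starting at $s=j$, pass from $s$ to the first $t>s$ with $W_t\le W_s$, and repeat until $M$ is reached. Each pair $(s,t)$ in this chain has $W_t\le W_s\le W_j$, and $W_s\le W_u$ for $s\le u<t$. Therefore
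\[
\Xi_{st}\le3W_sh_s+3W_th_t+2W_s\sum_{s\le u<t}h_u\le5\sqrt{W_j}\sum_{s\le u\le t}\sqrt{W_u}\,h_u.
\]
Each index $u$ occurs for at most two pairs, so $|E_j-E_M|\le200\,\delta\sqrt{W_j}\sum_u\sqrt{W_u}\,h_u$. Since $\sum_j\Delta_j=0$, the Cauchy--Schwarz inequality gives
\[
\Bigl|\sum\nolimits_j\ip{E_j}{\Delta_j}\Bigr|=\Bigl|\sum\nolimits_j\ip{E_j-E_M}{\Delta_j}\Bigr|\le200\,\delta\Bigl(\sum\nolimits_j\sqrt{W_j}\,h_j\Bigr)^2\le200\,\delta M\mathcal D.
\]
For $\delta M\le1/5000$, inequality~\eqref{eq:preenergy} now becomes
\begin{equation}\label{eq:energy}
\sum\nolimits_jW_jh_j^2\le20\,\gamma\sum\nolimits_jK_jh_j.
\end{equation}

\paragraph{Step 3: the geometry of a small pseudo-cycle.}
In this step, assume that $\delta$, $\gamma$ and $\ell$ are below a sufficiently small absolute constant.

\emph{Observation 1. There is no line with which all chords make an angle of at most $1/10$.}

Suppose that the horizontal axis is such a line, and order the points from left to right. The leftmost point has its successor to the right, and the rightmost point has its successor to the left. So there are neighbors $y_s$ and $y_t$, with $y_s$ on the left, such that $y_{s+1}$ equals $y_t$ or lies to its right, while $y_{t+1}$ equals $y_s$ or lies to its left. Use the notation of Step~1 for this pair.

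For any chord $v$, the equalities $Q(p\pm v/2)=0$ imply
\begin{equation}\label{eq:tangent}
|\ip{p+\eta(p)}{v}|\le(\gamma+\delta|v|)\,|v|.
\end{equation}
Since $1/4\le|p|\le2$, the angle between $\lambda$ and $v$ is at most $C(\gamma+\delta)$. Hence $\ip\lambda w>\frac{12}{13}|w|$ for every chord $w$ pointing to the right. In particular, $\ip\lambda v\le\ip\lambda{\Delta_s}$. By~\eqref{eq:apollonius},
\[
\ip\lambda{g_s-o}\ge\tfrac95\ip\lambda{\Delta_s}-\tfrac65h_s-\tfrac12\ip\lambda v\ge\tfrac{13}{10}\ip\lambda{\Delta_s}-\tfrac65h_s>0.
\]
In the same way, $\ip\lambda{g_t-o}<0$. These two inequalities contradict~\eqref{eq:halfplane}.

\emph{Observation 2. For each switching anchor $i$ there is a unit vector $\nu_i$ such that every chord $v$ cut by $i$ satisfies}
\begin{equation}\label{eq:normal}
|\ip{\nu_i}v|\le C(|r_i|+\gamma+\ell)\,|v|,
\end{equation}
\emph{where $r_i$ is the vector in~\eqref{eq:residual} for this chord.}

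The map $H(u)=u+\eta(u)$ is odd and $2$-Lipschitz. A switching anchor has $\frac12-\ell\le|x_i-y_1|\le2+\ell$, so $|H(x_i-y_1)|\ge1/4$. Let $\nu_i$ be the direction of $H(x_i-y_1)$. By~\eqref{eq:residual}, the point $x_i-y_1$ is within distance $|r_i|+\ell$ of $p$ or of $-p$. Thus~\eqref{eq:normal} follows from~\eqref{eq:tangent}.

\paragraph{Step 4: proof of (a).}
Suppose that $\gamma\le c_1\kappa^2/M^2$, where $c_1$ is a sufficiently small absolute constant. Since $h_j\ge\ell_0$ and $K_j\le W_j$, inequality~\eqref{eq:energy} gives $\ell_0\le20\gamma$. Hence
\begin{equation}\label{eq:tiny}
\ell\le20c_1\kappa/M^2,\qquad\gamma+\ell\le21c_1\kappa,
\end{equation}
and Step~3 applies.

Let $i$ be a switching anchor. By Observation~1, some chord $w$ has $|\ip{\nu_i}w|\ge c\ell_0$. It is a sum of at most two chords cut by $i$. One of them, say $v$, has $|\ip{\nu_i}v|\ge c\ell_0\ge c\kappa|v|$. By~\eqref{eq:normal} and~\eqref{eq:tiny}, we have $|r_i|\ge c\kappa$ for that chord. On the other hand, by~\eqref{eq:residual}, the sum of all the numbers $|r_i|$ over all chords is at most $72M^2W\ell$. Therefore
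\[
K\le CM^2W\ell/\kappa\le Cc_1W\le W/2.
\]
It follows that $W_j\ge W-K\ge W/2$ for all $j$. A second application of~\eqref{eq:energy}, now with $K_j\le K$, yields
\[
\tfrac12W\ell_0\le20\gamma K\le C\gamma M^2W\ell_0/\kappa^2\le Cc_1W\ell_0.
\]
This is impossible when $c_1$ is small, which proves (a).

\paragraph{Step 5: proof of (b).}
We may assume that $\gamma\le c_1$ for a small absolute constant $c_1$. We first show that $n\ell>c_1$. Otherwise Step~3 applies, and~\eqref{eq:residual} gives $|r_i|\le72n\ell\le72c_1$ for every chord and every anchor that cuts it. Fix a chord $w$ of length $\ell$, and let $v$ be any chord. The sets $S_j$ are distinct, so some anchor $i$ cuts $v$. By~\eqref{eq:normal}, $|\ip{\nu_i}v|\le Cc_1|v|$. Also $|\ip{\nu_i}w|\le Cc_1|w|$, because $w$ is a sum of at most two chords cut by $i$, each of length at most $|w|$. Thus every chord makes an angle of at most $Cc_1$ with the line spanned by $w$, contrary to Observation~1.

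Finally, \eqref{eq:energy} and the Cauchy--Schwarz inequality give $\mathcal D\le20\gamma\sum_jW_jh_j\le20\gamma\sqrt{nM\mathcal D}$. Since $W_j\ge1$,
\[
\frac{c_1}n<\ell\le\sum\nolimits_jh_j\le\sqrt{M\mathcal D}\le20\,\gamma M\sqrt n.
\]
This proves (b).\hfill\qed

\end{document}
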